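# A Short Proof That the Bootstrap Debiases the Debiased Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2017) showed that the Gaussian bootstrap of the debiased Lasso gives valid inference when $n\gg\max\{s\log p,(\tilde s\log p)^2\}$, where $s$ counts the nonzero coefficients and $\tilde s$ the weak ones. We give a short proof of this theorem and of its companion for Gaussian designs. The subgradients of the original and bootstrap Lasso lie on one nonrandom $\tilde s$-dimensional face of a cube. Subtracting the two pivots then cancels the bias. The irrepresentable condition is needed only on that face, so the Gaussian case reduces to the fixed-design case by conditioning. Both theorems are obtained under somewhat weaker hypotheses.

## 1 Introduction

The Lasso (Tibshirani, 1996) estimates a sparse regression vector well when covariates outnumber observations. Its shrinkage, however, creates a bias that must be dealt with before confidence intervals can be formed.

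### 1.1 Debiased Lasso

Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) correct the Lasso by a linear function of its residuals. The usual proof that the remaining bias is negligible needs $n\gg(s\log p)^2$, whereas estimation needs only $n\gg s\log p$. For Gaussian designs, Javanmard and Montanari (2018) narrow this gap under conditions on the precision matrix.

### 1.2 Bootstrap

Dezeure et al. (2017) bootstrap the debiased Lasso for simultaneous inference. Li (2017), cited below as [L17], discovered that the bootstrap also reproduces the bias due to strong coefficients. The main results of [L17] are its Theorem 3.4, for deterministic designs, and its Theorem 4.3, for Gaussian designs.

Those proofs analyze variable selection four times, once for each fit under each design, and then expand both estimators around oracle estimators. We derive both theorems from one deterministic lemma and one identity. Beyond elementary limit theory, we use only the three standard inequalities in Appendix A. No lemma of [L17] and no published error bound for the Lasso is invoked.

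All comparisons and numbered references concern the 2017 text. The journal version (Li, 2020) also discusses designs that violate the irrepresentable condition. We have not examined its proofs, and we claim no priority over it for our weakened hypotheses.

### 1.3 Other related literature

The split into strong and weak coefficients, and the observation that sign errors occur only on the weak ones, are due to [L17]. Lemma 3.1 uses the primal–dual witness of Wainwright (2009). Our condition on a face lies between the irrepresentable condition for one sign vector (Zhao and Yu, 2006) and its uniform version (van de Geer and Bühlmann, 2009). Lemma 3.2 is a classical truncation argument.

Lemma 4.1 uses Wainwright's regression of inactive columns on active ones, and it bounds the inverse Gram matrix much as [L17] does. Lemma 4.2 borrows from Javanmard and Montanari (2014) the idea of testing the debiasing constraint on a population quantity. Nonsparse precision matrices are treated by van de Geer (2019) and by Shinkyu and Sueishi (2022). The latter bound the nodewise residual from below through sparse eigenvalues.

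### 1.4 Notation

The columns of $X\in\mathbb R^{n\times p}$ are $x_1,\dots,x_p$. For a matrix, $\|A\|_q$ is the $\ell_q$ operator norm. For symmetric $A$ we have $\|A\|_2\le\|A\|_1=\|A\|_\infty$. We put $\delta=\sqrt{\log p/n}$ and write $\Phi$ for the standard normal distribution function.

Limits are taken as $n,p\to\infty$, the regime in which the probability bounds of [L17] tend to one. The constants in the conditions, including $\sigma>0$, are fixed. We write $a_n\gg b_n$ for $b_n/a_n\to0$, and "w.h.p." for "with probability tending to one".

### 1.5 Outline of the paper

Section 2 sets out the procedure and the argument. Sections 3 and 4 state the results for the two designs. Section 5 compares our route with that of [L17], and Section 6 contains the proofs.

## 2 Main contents

### 2.1 Bootstrapping the debiased Lasso

Let $y=X\beta+\epsilon$, where $\beta$ has support $S$ of size $s\ge1$. The Lasso $\hat\beta$ minimizes
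$$\frac1{2n}\|y-Xb\|_2^2+\lambda\|b\|_1 .$$
Fix a coordinate $j$. Let $\hat\gamma$ be the Lasso of $x_j$ on $X_{-j}$ with penalty $\lambda_j$, and let $z_j=x_j-X_{-j}\hat\gamma$. The Karush–Kuhn–Tucker (KKT) conditions for $\hat\gamma$ give
$$\|X_{-j}^Tz_j\|_\infty\le n\lambda_j,\qquad z_j^T(x_j-z_j)=n\lambda_j\|\hat\gamma\|_1. \tag{1}$$
In particular $z_j^Tx_j\ge\|z_j\|_2^2$. The debiased Lasso and the variance estimator are
$$\hat\beta_j^{(DB)}=\hat\beta_j+\frac{z_j^T(y-X\hat\beta)}{z_j^Tx_j},\qquad \hat\sigma^2=\frac{\|y-X\hat\beta\|_2^2}{n-\|\hat\beta\|_0}.$$

Draw $\xi\sim N(0,I_n)$ independently of the data, and set $\epsilon^*=\hat\sigma\xi$ and $y^*=X\hat\beta+\epsilon^*$. Replacing $y$ by $y^*$ defines $\hat\beta^*$ and $\hat\beta_j^{(*,DB)}$. The pivots are
$$R_j=\frac{z_j^Tx_j}{\|z_j\|_2}\big(\hat\beta_j^{(DB)}-\beta_j\big),\qquad R_j^*=\frac{z_j^Tx_j}{\|z_j\|_2}\big(\hat\beta_j^{(*,DB)}-\hat\beta_j\big).$$

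Let $\mathbb P^*$ and $q_\alpha$ denote probability and the $\alpha$-quantile given the data. The double debiased estimator is $\hat\beta_j^{(DDB)}=\hat\beta_j^{(DB)}-q_{1/2}(\hat\beta_j^{(*,DB)}-\hat\beta_j)$. Its pivot is
$$R_j^{(DDB)}=\frac{z_j^Tx_j}{\hat\sigma\|z_j\|_2}\big(\hat\beta_j^{(DDB)}-\beta_j\big)=\frac{R_j-q_{1/2}(R_j^*)}{\hat\sigma}.$$
Both theorems assert that
$$\sup_{0<\alpha<1}\big|\mathbb P\{R_j\le q_\alpha(R_j^*)\}-\alpha\big|\to0,\qquad \sup_{0<\alpha<1}\big|\mathbb P\{R_j^{(DDB)}\le\Phi^{-1}(\alpha)\}-\alpha\big|\to0. \tag{2}$$

### 2.2 Main ideas

Write
$$G=X_S^TX_S/n,\qquad H=X_SG^{-1},\qquad \Pi=I-X_SH^T/n,\qquad w=z_j/\|z_j\|_2 .$$
Then $X_S^TH=nI$ and $H^TH=nG^{-1}$, and $\Pi$ projects onto the orthogonal complement of the columns of $X_S$. Let $\Lambda$ be the smallest eigenvalue of $G$, and let $\nu=\max_k\|x_k\|_2/\sqrt n$.

For a threshold $g>0$, let $W=\{k\in S:|\beta_k|<2g\}$ be the set of weak coordinates, and let $\tilde s=|W|$. Our central object is the face
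$$V=\{v\in[-1,1]^S:\ v_k=\operatorname{sign}(\beta_k)\text{ for all }k\in S\setminus W\}.$$
We measure the design on this face by
$$\kappa_V=\max_{v\in V}\|X_{S^c}^THv\|_\infty/n,\qquad D_V=\max_{v,v'\in V}\|G^{-1}(v-v')\|_1 .$$

The first idea is to check signs before checking the support. The subgradient of the Lasso restricted to $S$ lies in $V$, so a bound on $\kappa_V$ suffices to exclude false positives. For a standard Gaussian design, the corresponding maximum over the whole cube is at least of order $s/\sqrt n$, but $\kappa_V$ stays small. Since $\kappa_V$ involves neither $\epsilon$ nor $\xi$, we can condition on the design once and for all.

The second idea is to compare the two fits directly. For their subgradients $v,v^*\in V$, and vectors $a,m$ depending only on $X$ and $S$, we shall find
$$R_j^*-R_j=(w-m)^T(\epsilon^*-\epsilon)+\lambda a^TG^{-1}(v^*-v). \tag{3}$$
Here $\|m\|_2^2=O(s\log p/n)$, and the last term is $O(D_V\log p/\sqrt n)$. These two bounds account for the two sample size requirements. Since $R_j$ is constant given the data, taking conditional quantiles in (3) yields (2).

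## 3 Main results: deterministic design

We use the conditions of [L17].

**Condition 3.1.** $X$ is nonrandom, $\|x_k\|_2^2=n$ for all $k$, $\max_{i,k}|X_{ik}|\le K_0$, and $\Lambda>0$.

**Condition 3.2.** $\|X_{S^c}^TX_S(X_S^TX_S)^{-1}\|_\infty\le\kappa<1$.

**Condition 3.3.** $\|G^{-1}\|_\infty\le K_1$.

**Condition 3.4.** The $\epsilon_i$ are i.i.d. with mean $0$, variance $\sigma^2$ and $\mathbb E\epsilon_i^4\le M_0$.

**Condition 3.5.** $\|z_j\|_4=o(\|z_j\|_2)$ and $\|z_j\|_2^2/n\ge K_2>0$.

### 3.1 Preliminary lemmas

Let $h_k$, $k\in S$, be the columns of $H$. Put $u_k=\sqrt\Lambda\,h_k$ for $k\in S$ and $u_k=\Pi x_k/\nu$ for $k\notin S$. In both cases $\|u_k\|_2^2\le n$. Define the level of a noise vector $e\in\mathbb R^n$ by
$$L(e)=\max_{k\le p}|u_k^Te|/n .$$
The first lemma is deterministic and serves for both fits under both designs.

**Lemma 3.1.** *Suppose that $\Lambda>0$ and*
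$$\lambda\|G^{-1}\|_\infty+2\sigma\delta/\sqrt\Lambda\le g,\qquad \lambda\kappa_V+2\sigma\delta\nu\le\lambda. \tag{4}$$
*Let $b$ be supported in $S$ with $\|b-\beta\|_\infty\le g$, and let $L(e)<2\sigma\delta$. Then the Lasso with response $Xb+e$ has a unique solution $\hat b$. It is supported in $S$ and satisfies $\|\hat b-b\|_\infty<g$. For some $v\in V$, the solution and its residual $r$ satisfy*
$$\hat b_S-b_S=H^Te/n-\lambda G^{-1}v,\qquad r=\Pi e+\lambda Hv. \tag{5}$$

**Lemma 3.2.** *Let $X$ be nonrandom with $\Lambda>0$, and let $\delta\to0$. Suppose either that $\epsilon\sim N(0,\sigma^2I_n)$, or that Condition 3.4 holds and $\max_k\|u_k\|_\infty=O(1)$. Then $L(\epsilon)\le\frac32\sigma\delta+o_P(\delta)$.*

These lemmas are proved in Sections 6.1 and 6.2.

### 3.2 Consistency of bootstrap approximation

Both theorems follow from the next statement.

**Proposition 3.3.** *Let $X$ be nonrandom, and assume Condition 3.4 and (4). Suppose also that*

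*(i) $\Lambda$ and $\|z_j\|_2^2/n$ are bounded away from zero, and $\lambda+\lambda_j=O(\delta)$;*

*(ii) $n\gg\max\{s\log p,(D_V\log p)^2\}$;*

*(iii) $L(\epsilon)<2\sigma\delta$ w.h.p., and $w^T\epsilon\Rightarrow N(0,\sigma^2)$.*

*Then (2) holds.*

**Theorem 3.4.** *Assume Conditions 3.1–3.5. Let $\lambda\asymp\lambda_j\asymp\delta$ and $\lambda\ge2\sigma\delta/(1-\kappa)$, and define $\tilde s$ with $g=K_1\lambda+2\sigma\delta/\sqrt\Lambda$. If*
$$n\gg\max\{s\log p,(\tilde s\log p)^2\},$$
*then (2) holds.*

The proofs are in Sections 6.3 and 6.4.

**Remark 3.1.** Theorem 3.4 of [L17] requires $\lambda>16\sqrt2\,\sigma\delta/(1-\kappa)$. It counts as weak all nonzero coefficients of size below $2K_1\lambda+10\sqrt2\,\sigma\delta/\sqrt\Lambda$, which exceeds $2g$. Its hypotheses therefore imply ours.

## 4 Main results: Gaussian designs

**Condition 4.1.** The rows of $X$ are i.i.d. $N(0,\Sigma)$.

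**Condition 4.2.** $\|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_\infty\le\kappa<1$.

**Condition 4.3.** $\|\Sigma_{S,S}^{-1}\|_\infty\le K_1$.

**Condition 4.4.** The smallest eigenvalue of $\Sigma_{S,S}$ is at least $C_{\min}>0$. For all $k$, we have $1/(\Sigma^{-1})_{kk}\ge C_*>0$ and $\Sigma_{kk}\le C^*$.

**Condition 4.5.** $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$.

In place of Condition 4.3, [L17] makes the stronger assumption $\|\Sigma_{S,S}^{-1/2}\|_\infty^2\le K_1$. We keep the threshold given by equation (28) and Lemma A.3 of [L17]:
$$g=(1+C_n)K_1\lambda+\frac{4\sigma\delta}{\sqrt{C_{\min}}},\qquad C_n=\frac{4\sqrt s\,c_n}{(1-2c_n)^2},\qquad c_n=\sqrt{\frac{\max\{s,\log p\}}n}. \tag{6}$$

### 4.1 Preliminary lemmas

Neither of the following lemmas involves the response or the bootstrap.

**Lemma 4.1.** *Assume Conditions 4.1–4.4 and $n\gg(s+\tilde s^2)\log p$. Then w.h.p.*
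$$\nu^2\le2C^*,\qquad \Lambda\ge C_{\min}/2,\qquad \|G^{-1}\|_\infty\le(1+C_n)K_1,$$
$$D_V\le2K_1\big(\tilde s+C_n\sqrt{\tilde s}\big),\qquad \kappa_V\le(1+\kappa)/2 .$$

**Lemma 4.2.** *If in addition $\lambda_j\asymp\delta$, there is a constant $K_2>0$ such that $\|z_j\|_2^2/n\ge K_2$ w.h.p.*

These lemmas are proved in Sections 6.5 and 6.6.

### 4.2 Consistency of bootstrap approximation

**Theorem 4.3.** *Assume Conditions 4.1–4.5. Let $\lambda\asymp\lambda_j\asymp\delta$ and $\lambda\ge8\sigma\sqrt{C^*}\,\delta/(1-\kappa)$, and define $\tilde s$ with $g$ from (6). If*
$$n\gg\max\{s\log p,\ s\sqrt{\tilde s}\log p,\ (\tilde s\log p)^2\}, \tag{7}$$
*then (2) holds.*

The proof is in Section 6.7.

**Remark 4.1.** Theorem 4.3 of [L17] has $s\tilde s\log p$ where (7) has $s\sqrt{\tilde s}\log p$. It also requires $n\gg s_j\log p$, where $s_j$ is the number of nonzero entries in column $j$ of $\Sigma^{-1}$.

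Our requirement $n\gg s\log p$ follows from the sample size condition displayed in [L17] whenever $\tilde s\ge1$. For $\tilde s=0$ it is missing from that display, although Lemmas 4.2 and A.4 of [L17], which the proof there uses, assume it. Section 6.8 shows that it cannot be omitted.

## 5 Discussion

The table records what takes the place of each part of the original argument.

| In [L17] | Here |
|---|---|
| Four selection analyses (Lemmas 3.1, 3.2, 4.1, 4.2, with A.2) | One deterministic lemma |
| Tracking the independence of the bootstrap subgradient from the residuals of inactive columns | A bound on $\kappa_V$, which involves no fit |
| Two oracle estimators and their bias and remainder expansions | Identity (3) |
| Variance and fourth-moment calculations for a composite noise term | The bound $\Vert m\Vert_2\to0$ |
| Estimation and prediction error bounds to control $\hat\sigma$ | Pythagoras' theorem in (5) |
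| Symmetrization | One truncation |
| An imported consistency theorem for the nodewise Lasso | Cauchy–Schwarz and (1) |
| A second limit argument for Gaussian designs | Conditioning on $X$ |

## 6 Proofs of main lemmas and theorems

### 6.1 Proof of Lemma 3.1

Let $\hat b$ minimize the Lasso objective $f$ among vectors supported in $S$. Its residual is $r=e-X_S(\hat b_S-b_S)$. The KKT conditions read $X_S^Tr/n=\lambda v$, where $\|v\|_\infty\le1$ and $v_k=\operatorname{sign}(\hat b_k)$ whenever $\hat b_k\ne0$. Solving them gives the formulas in (5).

By the first inequality in (4),
$$\|\hat b-b\|_\infty\le L(e)/\sqrt\Lambda+\lambda\|G^{-1}\|_\infty<g .$$
Hence $\|\hat b-\beta\|_\infty<2g$, which forces $v\in V$. The second inequality in (4) now gives
$$\|X_{S^c}^Tr\|_\infty/n\le\nu L(e)+\lambda\kappa_V<\lambda .$$

Since $r^TX\hat b/n=\lambda\|\hat b\|_1$, every $b'\in\mathbb R^p$ satisfies
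$$f(b')-f(\hat b)=\frac{\|X(b'-\hat b)\|_2^2}{2n}+\sum_{k\le p}\Big(\lambda|b'_k|-\frac{x_k^Tr}{n}\,b'_k\Big).$$
All terms on the right are nonnegative. If they all vanish, then $b'_{S^c}=0$, and so $b'=\hat b$ because $\Lambda>0$. Thus $\hat b$ is the unique global minimizer. ∎

### 6.2 Proof of Lemma 3.2

For Gaussian errors, (A1) and a union bound give $\mathbb P\{L(\epsilon)>\frac32\sigma\delta\}\le2p^{-1/8}$.

In the other case, let the constant $B$ bound all $\|u_k\|_\infty$. Let $\epsilon_i'$ be $\epsilon_i1\{|\epsilon_i|\le\delta^{-1/2}\}$ minus its mean. Since $\mathbb E\epsilon_i=0$,
$$\mathbb E\,L(\epsilon-\epsilon')\le B\,\mathbb E|\epsilon_1-\epsilon_1'|\le2BM_0\delta^{3/2}=o(\delta).$$
Also $|\epsilon_i'|\le2\delta^{-1/2}$ and $\operatorname{Var}\epsilon_i'\le\sigma^2$. Bernstein's inequality (A2) therefore gives
$$\mathbb P\{L(\epsilon')>\tfrac32\sigma\delta\}\le2p\exp\Big(-\frac{(9/8)\log p}{1+B\sqrt\delta/\sigma}\Big)\to0 .$$
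The claim follows from $L(\epsilon)\le L(\epsilon')+L(\epsilon-\epsilon')$. ∎

### 6.3 Proof of Proposition 3.3

*The two fits.* By (iii), Lemma 3.1 applies w.h.p. to $(b,e)=(\beta,\epsilon)$ and yields some $v\in V$. The two parts of the residual in (5) are orthogonal, so
$$\frac{\|y-X\hat\beta\|_2^2}n=\frac{\|\epsilon\|_2^2}n-\frac{\|(I-\Pi)\epsilon\|_2^2}n+\lambda^2v^TG^{-1}v. \tag{8}$$
The first term tends to $\sigma^2$ in probability by Chebyshev's inequality. The second has mean $\sigma^2s/n\to0$, and the third is at most $\lambda^2s/\Lambda\to0$. Since $\|\hat\beta\|_0\le s=o(n)$, we obtain $\hat\sigma\to\sigma$ in probability.

The Gaussian case of Lemma 3.2 now gives $L(\epsilon^*)=\hat\sigma L(\xi)<2\sigma\delta$ w.h.p. The first fit is supported in $S$ and satisfies $\|\hat\beta-\beta\|_\infty<g$. So Lemma 3.1 also applies w.h.p. to $(b,e)=(\hat\beta,\epsilon^*)$, and yields some $v^*\in V$.

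*Subtraction.* Define $a\in\mathbb R^S$ by $a_k=w^Tx_k\,1\{k\ne j\}$, and put $m=Ha/n$. The definition of $R_j$ and (5) give
$$R_j=w^T\epsilon-a^T(\hat\beta_S-\beta_S)=(w-m)^T\epsilon+\lambda a^TG^{-1}v .$$
The same formula holds for $R_j^*$ with $(\epsilon^*,v^*)$ in place of $(\epsilon,v)$. Thus (3) holds w.h.p.

By (1) and (i), $\|a\|_\infty\le n\lambda_j/\|z_j\|_2=O(\sqrt{\log p})$. Hence (ii) gives
$$\|m\|_2^2=\frac{a^TG^{-1}a}n\le\frac{s\|a\|_\infty^2}{n\Lambda}\to0,\qquad |\lambda a^TG^{-1}(v^*-v)|\le\lambda\|a\|_\infty D_V\to0 .$$
Because $m$ is nonrandom, $m^T\epsilon$ and $m^T\xi$ tend to zero in mean square. So (3) becomes
$$T:=R_j^*-R_j+w^T\epsilon=\sigma w^T\xi+\Delta,\qquad \Delta=o_P(1).$$

*Quantiles.* Fix $\alpha\in(0,1)$ and $t>0$, and put $c=\Phi^{-1}(\alpha)$. By Markov's inequality, $\pi:=\mathbb P^*(|\Delta|>\sigma t)=o_P(1)$. Given the data, $w^T\xi$ is standard normal. Therefore, w.h.p.,
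$$\mathbb P^*\{T\le\sigma(c-2t)\}\le\Phi(c-t)+\pi<\alpha<\Phi(c+t)-\pi\le\mathbb P^*\{T\le\sigma(c+2t)\}.$$
As $t$ is arbitrary, $q_\alpha(T)=\sigma c+o_P(1)$. Since $R_j$ and $w^T\epsilon$ are constant given the data, this says
$$R_j-q_\alpha(R_j^*)=w^T\epsilon-\sigma\Phi^{-1}(\alpha)+o_P(1). \tag{9}$$

By (iii) and Slutsky's lemma, $\mathbb P\{R_j\le q_\alpha(R_j^*)\}\to\alpha$. Taking $\alpha=1/2$ in (9) and dividing by $\hat\sigma$ gives $R_j^{(DDB)}\Rightarrow N(0,1)$.

Finally, both probabilities in (2) are nondecreasing in $\alpha$. For any integer $k\ge2$, convergence at $1/k,\dots,(k-1)/k$ therefore bounds each supremum by $1/k+o(1)$. ∎

### 6.4 Proof of Theorem 3.4

We check the hypotheses of Proposition 3.3. Conditions 3.1–3.3 give
$$\nu=1,\qquad \kappa_V\le\kappa,\qquad 1/K_1\le\Lambda\le1,\qquad D_V\le2K_1\tilde s .$$
Together with Condition 3.5 and the assumptions of the theorem, these yield (4), (i) and (ii).

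For $k\in S$ we have $\|u_k\|_\infty\le K_0\|G^{-1}\|_1\le K_0K_1$. For $k\notin S$ we have $u_k=x_k-X_S(H^Tx_k/n)$ with $\|H^Tx_k/n\|_1\le\kappa$, so $\|u_k\|_\infty\le2K_0$. Lemma 3.2 thus gives the first half of (iii). The second half is Lyapunov's theorem, since $\|w\|_2=1$ and $\sum_i\mathbb E|w_i\epsilon_i|^4\le M_0\|w\|_4^4\to0$. ∎

### 6.5 Proof of Lemma 4.1

Apply (A3) to each column $x_k/\sqrt{\Sigma_{kk}}$ with $t=2\sqrt{\log p}$. A union bound gives $\nu\le\sqrt{C^*}(1+2\delta)\le\sqrt{2C^*}$ w.h.p.

Next apply (A3) to $Z=X_S\Sigma_{S,S}^{-1/2}$ with $t=\sqrt{\log p}$. W.h.p. the singular values of $Z/\sqrt n$ lie in $[1-2c_n,1+2c_n]$, and then
$$\|(Z^TZ/n)^{-1}-I\|_2\le(1-2c_n)^{-2}-1\le C_n/\sqrt s\to0 .$$
Thus $E=G^{-1}-\Sigma_{S,S}^{-1}$ satisfies $\|E\|_2\le\|\Sigma_{S,S}^{-1}\|_2\,C_n/\sqrt s$. This gives $\Lambda\ge C_{\min}/2$ for large $n$. It also gives $\|E\|_\infty\le\sqrt s\|E\|_2\le K_1C_n$, and hence the bound on $\|G^{-1}\|_\infty$.

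A difference $d$ of two points of $V$ is supported in $W$ and has entries in $[-2,2]$. The bound on $D_V$ follows from
$$\|G^{-1}d\|_1\le K_1\|d\|_1+\sqrt s\|E\|_2\|d\|_2\le2K_1\big(\tilde s+C_n\sqrt{\tilde s}\big).$$

It remains to bound $\kappa_V$. For $k\notin S$, let $\eta_k=x_k-X_S\Sigma_{S,S}^{-1}\Sigma_{S,k}$. This vector is independent of $X_S$, and its entries are i.i.d. centered normal with variance at most $C^*$. Since $X_S^TH=nI$,
$$x_k^THv/n=\Sigma_{k,S}\Sigma_{S,S}^{-1}v+\eta_k^THv/n. \tag{10}$$
Condition on an $X_S$ with $\Lambda\ge C_{\min}/2$. For fixed $d$, the variable $\eta_k^THd/n$ is then centered normal with variance at most $2C^*\|d\|_2^2/(nC_{\min})$.

Let $d$ run over the center of $V$ and the $\tilde s$ coordinate vectors indexed by $W$. There are at most $p^2$ pairs $(k,d)$. By (A1), w.h.p. all of them satisfy
$$|\eta_k^THd|/n\le3\sqrt{2C^*/C_{\min}}\;\delta\|d\|_2 .$$
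Each $v\in V$ is the center plus a combination of those coordinate vectors with coefficients in $[-1,1]$. So (10) gives $\kappa_V\le\kappa+O(\delta\sqrt s+\delta\tilde s)=\kappa+o(1)$. ∎

### 6.6 Proof of Lemma 4.2

Let $\eta=x_j-\mathbb E[x_j\mid X_{-j}]$. It is independent of $X_{-j}$, and its entries are i.i.d. $N(0,\tau^2)$ with $\tau^2=1/(\Sigma^{-1})_{jj}\in[C_*,C^*]$. Both $\eta^Tx_j/n$ and $\|\eta\|_2^2/n$ have mean $\tau^2$ and variance $O(1/n)$. Thus, w.h.p.,
$$\eta^Tx_j\ge C_*n/2,\qquad \|\eta\|_2^2\le2C^*n,\qquad \max_k\|x_k\|_2^2\le2C^*n,$$
where the last bound comes from Lemma 4.1.

Conditioning on $X_{-j}$ and using (A1), we also get $\|X_{-j}^T\eta\|_\infty\le3C^*n\delta\le Mn\lambda_j$ w.h.p., for a constant $M$. Then (1) gives
$$\eta^T(x_j-z_j)=\eta^TX_{-j}\hat\gamma\le Mn\lambda_j\|\hat\gamma\|_1\le Mz_j^Tx_j .$$
By Cauchy–Schwarz,
$$C_*n/2\le\eta^Tx_j\le z_j^T(\eta+Mx_j)\le(1+M)\sqrt{2C^*n}\,\|z_j\|_2 .$$
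We may therefore take $K_2=C_*^2/\{8C^*(1+M)^2\}$. ∎

### 6.7 Proof of Theorem 4.3

Let $\mathcal X_n$ be the set of designs satisfying the conclusions of Lemmas 4.1 and 4.2. By (7), those lemmas give $\mathbb P(X\in\mathcal X_n)\to1$.

Every nonrandom sequence $X_n\in\mathcal X_n$ satisfies the hypotheses of Proposition 3.3. The first inequality in (4) follows from (6). The second follows from $2\sigma\delta\nu\le2\sigma\delta\sqrt{2C^*}\le(1-\kappa)\lambda/2$. Hypothesis (i) is immediate. Hypothesis (iii) holds by Lemma 3.2 and the normality of the errors. For (ii), condition (7) and $\sqrt{\tilde s}\le\tilde s$ give
$$\frac{D_V\log p}{\sqrt n}=O\Big(\frac{\tilde s\log p}{\sqrt n}+\frac{s\sqrt{\tilde s}\log p}n+\sqrt{\frac{s\log p}n}\cdot\frac{\sqrt{\tilde s}\log p}{\sqrt n}\Big)\to0 .$$

Let $\rho_n(X)$ be the larger of the two suprema in (2), computed conditionally on $X$. Choose $X_n\in\mathcal X_n$ with $\rho_n(X_n)\ge\sup_{\mathcal X_n}\rho_n-1/n$. The proposition then shows that $\sup_{\mathcal X_n}\rho_n\to0$. Each unconditional supremum is at most
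$$\mathbb E\rho_n(X)\le\sup_{\mathcal X_n}\rho_n+\mathbb P(X\notin\mathcal X_n)\to0 .\qquad∎$$

### 6.8 The example for Remark 4.1

This example is not needed for either theorem. Take
$$p=2n,\quad \Sigma=I,\quad \sigma=1,\quad \lambda=\lambda_j=8\delta,\quad s=\lfloor1/(2\lambda^2)\rfloor,\quad j\notin S,$$
and let all nonzero coefficients exceed $2g$. Then $\tilde s=0$, and the displayed hypotheses of Theorem 4.3 in [L17] hold with $\kappa=0$ and $K_1=C_{\min}=C_*=C^*=1$.

Since $c_n\to0$, the argument of Section 6.5 gives $\|G^{-1}-I\|_2=o_P(1)$ and the first four bounds of Lemma 4.1. The face $V$ is a single point, so (10) and (A1) give $\kappa_V\le3\delta\sqrt s<1/2$ w.h.p. Thus (4) holds w.h.p. Also $\|X_{-j}^Tx_j\|_\infty<n\lambda_j$ w.h.p., in which case $z_j=x_j$ and $m=(I-\Pi)w$. As $x_j$ is independent of $X_S$, we get $\|m\|_2^2=O_P(s/n)=o_P(1)$.

Now follow Section 6.3. Equation (8) gives $\hat\sigma^2\to3/2$ in probability. Since $\frac32\sqrt{3/2}<2$, Lemma 3.1 still applies to the bootstrap fit. Identity (3) yields
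$$R_j^*-R_j=\sqrt{3/2}\,w^T\xi-w^T\epsilon+o_P(1).$$
Taking conditional medians gives $R_j^{(DDB)}\Rightarrow N(0,2/3)$, so (2) fails.

## A Some standard inequalities

Each statement holds for all $t>0$.

**(A1) Gaussian tail.** If $Y$ is centered normal with variance at most $\tau^2$, then $\mathbb P(|Y|>t\tau)\le2e^{-t^2/2}$.

**(A2) Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). If the $Y_i$ are independent and centered, with $|Y_i|\le b$ and $\sum_i\operatorname{Var}Y_i\le\tau^2$, then
$$\mathbb P\Big(\Big|\sum_iY_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\tau^2+2bt/3}\Big).$$

**(A3) Gaussian singular values** (Vershynin, 2012, Corollary 5.35). Let $Z$ be an $n\times k$ matrix, $k\le n$, with i.i.d. standard normal entries. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt k+t$ of $\sqrt n$.
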